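# KANO Revisited: Elementary Proofs of Its Separation from the Fourier Neural Operator

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give elementary proofs of the two theorems by which Lee et al. (2025) separate the Kolmogorov–Arnold Neural Operator (KANO) from the Fourier Neural Operator (FNO). The lower bound for FNO follows from one constant input: as defined there, no FNO of any size approximates a position multiplier with error at most 1. For KANO, we improve the parameter count $O(\varepsilon^{-d/(2s_p)})$ to a constant, using linear algebra and Kronecker's density theorem in place of approximation rates. Our network has six layers, and the target must take values in the space where the error is measured. A counterexample shows that the original statement fails without this range condition, and also fails if its words "single-layer" are kept.

## 1 Introduction

Variable-coefficient PDEs combine differentiation, which is diagonal in frequency, with multiplication, which is diagonal in space. FNO (Li et al., 2021) learns multipliers in frequency alone. Building on the pseudo-differential layers of Shin et al. (2024), Lee et al. (2025) proposed KANO, which learns a symbol in both variables with a Kolmogorov–Arnold Network (KAN; Liu et al., 2024). Their main result has two halves. Their Theorem 1 says that FNO needs super-exponential size on position multipliers. Their Theorem 2 says that KANO needs only polynomial size on compositions of symbols and polynomial nonlinearities.

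The only proofs we know are the original ones, and both split the error into a projection term and a network term. For FNO, they combine Fourier tail asymptotics with a worst-case bound for Lipschitz maps, although such a bound need not hold for one given linear map. For KANO, they combine a symbol calculus estimate (Demanet & Ying, 2011), an error propagation argument, and Corollary 3.4 of Y. Wang et al. (2025), which rests on the deep approximation theorem of Siegel (2023). For a symbol in $2d$ variables, that corollary gives the exponent $d/s_p$, twice the stated one, and it does not control derivatives.

Our starting points come from other work. Lanthaler et al. (2023, §2.4) point out that FNO without positional encoding is translation equivariant and hence not universal. Voderholzer et al. (2026) note that diagonal multipliers keep constant channels constant, and D. Wang et al. (2023) bound the error of equivariant models below by a variance. Networks of fixed size and arbitrary accuracy go back to Maiorov & Pinkus (1999), and Schwab et al. (2023) use such activations in operator networks. Closest to our construction is Yarotsky (2021), from whom we take the idea of storing a table in one frequency through generic rational independence. He needs special activations. We use ordinary splines, because KANO's Fourier sum already supplies the oscillation.

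This paper makes three contributions.

- First, we prove the FNO theorem by computing one variance.
- Second, we prove the KANO bound with a parameter count independent of the accuracy. The target reduces to two matrices and one power, and a fixed-size KANO realizes a dense set of matrices. No approximation rate is needed.
- Finally, we show that our departures from the wording of the KANO theorem are forced. It promises a "single-layer" network, though its proof displays one layer per factor of the target. Both readings are false. The range condition implicit in its error norm is also necessary.

## 2 Background

### 2.1 Operator Learning and Fourier Neural Operator

Let $\mathbb T^d=[-\pi,\pi]^d$, write $\mathbb E$ for the average over it, and put $e_\xi(x)=e^{i\xi\cdot x}$ and $\hat f(\xi)=\mathbb E[fe_{-\xi}]$. We use the Sobolev norm of Lee et al. without its constant prefactor:
$$\|f\|_{H^t}^2=|\hat f(0)|^2+\sum_{\xi\ne0}(1+|\xi|^{2t})|\hat f(\xi)|^2\ \ge\ \mathbb E|f|^2 .$$
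Operators are compared on the ball $\mathcal A_B=\{a:\|a\|_{H^s}\le B\}$, with error
$$\|\mathcal G-\mathcal G_\theta\|_{H^s\to H^{s'}}=\sup_{a\in\mathcal A_B}\|\mathcal G(a)-\mathcal G_\theta(a)\|_{H^{s'}}.$$
An FNO is a composition $\mathcal Q\circ\mathcal L^{(\ell)}\circ\dots\circ\mathcal L^{(1)}\circ\mathcal P$ with layers
$$\mathcal L(a)=\sigma\big(\mathcal F_m^{-1}(R\cdot\mathcal F_ma)+Wa\big).\tag{1}$$
Here $\mathcal F_m$ is the Fourier transform truncated at width $m\ge1$, and $R(\xi)$ and $W$ are matrices. The maps $\sigma,\mathcal P,\mathcal Q$ act pointwise on the values of a field.

### 2.2 Kolmogorov–Arnold Network

The nodes of a KAN add, and each edge applies a multiple of SiLU plus a spline on an interval of its own. We use cubic splines and treat a complex number as two real ones. On a bounded interval, affine functions, $t^2$ and $(1-t)_+^3$ are single edges with at most two grid cells. Products follow from $4uv=(u+v)^2-(u-v)^2$. Define the bump
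$$\rho(v)=(1-|v|^2)_+^3,\qquad v\in\mathbb R^d .$$
On a bounded set, any formula built from constants, sums, products, real parts and $\rho$ is therefore *exactly* a KAN. The size of that KAN depends only on the length of the formula. We call a formula **short** if its length is bounded in terms of $d$.

## 3 Theoretical Analysis of FNO's Constant-Input Bottleneck

**Theorem 1 (Position operators are out of reach of FNO).** *Every FNO has error greater than 1 on every composition of position operators. In particular, the super-exponential lower bound of Lee et al. holds.*

*Sketch of proof.* An FNO maps the input $1$ to a constant, and no constant is close to $x^\alpha$. Appendix A.1 has the precise statement and the computation. ∎

**Remark 1 (Positional inputs).** The theorem is false if $\mathcal P$ also receives $x$. Suppose $\sigma\in C^2$ and $\sigma''(t_0)\neq0$, and put $S_h(t)=\sigma(t_0+ht)+\sigma(t_0-ht)$. As $h\to0$,
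$$\frac{S_h(x+a)-S_h(x-a)}{4h^2\sigma''(t_0)}\longrightarrow xa$$
uniformly on bounded sets (cf. Yarotsky, 2021, Lemma 3). Four channels then reach any $L^2$ accuracy on a ball of real band-limited inputs. This is the case $d=1$, $s=\delta=3/4$ of the statement in Appendix A.1.

## 4 Kolmogorov–Arnold Neural Operator

### 4.1 KANO Architecture

A KANO of resolution $m$ is a composition of layers
$$\mathcal L(a)(x)=\Phi\big(\mathrm{Op}_m(p)a(x),\,a(x)\big),\qquad \mathrm{Op}_m(p)a(x)=\sum_{|\xi|_\infty\le m}p(x,\xi)\,\hat a(\xi)\,e_\xi(x),\tag{2}$$
where $p$ and $\Phi$ are KANs. Its size $|\theta|$ is their total number of parameters. As in Appendix E of Lee et al., fields may have several channels, and $p$ is then matrix-valued. We write $\mathrm{Op}(p)$ for the sum over all $\xi\in\mathbb Z^d$.

Lee et al. use both exact coefficients $\hat a(\xi)$ and their Riemann sums on a uniform grid with as many points as modes. We cover both conventions. The grid convention presupposes $s>d/2$, so that inputs have point values.

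### 4.2 KANO's Fixed-Size Expressivity

The targets are compositions
$$\mathcal G=\varsigma_\ell\circ\mathrm{Op}_m(p_\ell)\circ\dots\circ\varsigma_1\circ\mathrm{Op}_m(p_1),\tag{3}$$
where the $\varsigma_i$ are pointwise polynomials. Put $D=\prod_i\max(1,\deg\varsigma_i)$. A **Fourier matrix** of order $N$ is an operator
$$Au=\sum_{\eta,\xi\in\Lambda}c_{\eta\xi}\,\hat u(\xi)\,e_\eta,\qquad \Lambda=\{\xi\in\mathbb Z^d:|\xi|<N\}.$$

**Lemma 1 (Four short symbols suffice).** *In every order, a dense set of Fourier matrices can be written with four short symbols.*

*Sketch of proof.* Send each input mode to its own ball in space, multiply by weighted spikes, and keep the low frequencies. Suitable weights give any matrix, and Kronecker's theorem encodes all the weights in two frequencies. See Appendix A.2. ∎

**Theorem 2 (KANO needs only a fixed size).** *Every composition (3) that maps $\mathcal A_B$ into $H^{s'}$ is approximated to any accuracy by a six-layer KANO whose size depends only on $d$ and $D$.*

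*Sketch of proof.* The target is a polynomial of degree at most $D$ in finitely many linear functionals of $a$. It is therefore close to $A'[(1+\operatorname{Re}Aa)^D]$ for two Fourier matrices $A,A'$. Apply Lemma 1 to each. See Appendix A.3. ∎

**Corollary 1 (Untruncated symbols).** *Theorem 2 also holds for $m=\infty$ if $\mathcal G:\mathcal A_B\to H^{s'}$ is continuous in the $H^t$ norm of the input for some $0\le t<s$.*

The original projection step uses this continuity with $t=s'$. It is automatic for smooth symbols when $s>\max(s',d/2)$; see Appendix A.4.

**Remark 2 (Scope).** Like the original statement, Theorem 2 bounds the number of parameters. It does not bound the network's resolution, the precision of its weights, or its running time. Proposition 1 in Appendix B shows that at this generality the stated rate is incompatible with the polynomial resolution chosen in the original proof. For smooth symbols, Proposition 2 obtains polynomial size with $\ell$ layers at the target's own resolution.

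## 5 Conclusion

Neither half of the separation needs quantitative approximation theory. The FNO (1) fails because it has no access to position. KANO succeeds at fixed size because it has that access and because its sum over frequencies costs no parameters. A comparison of practical efficiency should therefore give FNO positional inputs and charge KANO for resolution.

# Appendix

## A Proofs

### A.1 Proof of Theorem 1

**Restatement of Theorem 1.** Let $\alpha\in\mathbb N^d$ have degree $M\ge1$, and let $s>d/2$, $0<\delta<1$ and $N_0\ge0$. Suppose an FNO approximates $a\mapsto x^\alpha a$ within $\varepsilon$ in $H^{s-\delta}$ on all $a\in\mathcal A_1$ that are band-limited to radius $N_0$. Then $\varepsilon>1$. Consequently $m\ge\varepsilon^{-M/s}$ and $|\theta|\ge\exp(c\,\varepsilon^{-Md/s})$, with $c=\log2$.

*Proof.* Fourier multipliers and pointwise maps send constants to constants, so the FNO sends the admissible input $1$ to a constant $\kappa$. Hence $\varepsilon^2\ge\mathbb E|x^\alpha-\kappa|^2\ge\operatorname{Var}(x^\alpha)$. We have
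$$\mathbb E\,x^{2\alpha}=\prod_j\frac{\pi^{2\alpha_j}}{2\alpha_j+1}\ge\Big(\frac{\pi^2}3\Big)^M .$$
The ratio $(\mathbb E\,x^\alpha)^2/\mathbb E\,x^{2\alpha}$ vanishes if some $\alpha_j$ is odd, and otherwise equals $\prod_j\frac{2\alpha_j+1}{(\alpha_j+1)^2}\le\frac59$. Thus $\varepsilon^2\ge\frac49\cdot\frac{\pi^2}3>1$. The two bounds now follow from $m\ge1$ and $|\theta|\ge2$. ∎

### A.2 Proof of Lemma 1

We use **Kronecker's theorem** (Hardy & Wright, 1979, Theorem 442). If $2\pi,t_1,\dots,t_J$ are linearly independent over $\mathbb Q$, then the vectors $(e^{i\nu t_j})_{j\le J}$, $\nu\in\mathbb Z$, are dense in the product of $J$ unit circles.

Let $w(x)=\prod_j(1+x_j)$. The function $1+x$ has mean $1$ and $k$-th Fourier coefficient $i(-1)^k/k$ for $k\neq0$. So no Fourier coefficient of $w$ vanishes.

**Restatement of Lemma 1.** Fix $N\ge1$ and put $q_0(x,\xi)=\rho(\xi/N)$. A dense set of Fourier matrices of order $N$ has the form
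$$u\longmapsto\mathrm{Op}(q_0)\big[\mathrm{Op}(q_1)u\cdot\mathrm{Op}(q_2)w\cdot\mathrm{Op}(q_3)w\big],\tag{4}$$
where $q_1,q_2,q_3$ are short and vanish for all but finitely many frequencies.

*Proof.* **Step 1 – Separate the modes in space.** Put $q_1(x,\xi)=\rho(\xi/N)\rho(Nx-2\xi)$. For a bounded function $T$, the map $u\mapsto\mathrm{Op}(q_0)[T\cdot\mathrm{Op}(q_1)u]$ is the Fourier matrix with entries $\mathbb E[Tf_{\eta\xi}]$, where
$$f_{\eta\xi}(x)=\rho(\eta/N)\,q_1(x,\xi)\,e_{\xi-\eta}(x),\qquad\eta,\xi\in\Lambda .$$
The sets $\{q_1(\cdot,\xi)\ne0\}$, $\xi\in\Lambda$, are disjoint open balls inside $\{|x|<3\}$, and distinct exponentials are linearly independent on any ball. So the $f_{\eta\xi}$ are linearly independent. Equivalently, the matrices $f(x)=(f_{\eta\xi}(x))$ with $|x|<3$ span $\mathbb C^{\Lambda\times\Lambda}$.

**Step 2 – Choose generic points.** For $n\in\mathbb N$ and $\tau\in\mathbb R^d$, let
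$$K=\{k\in\mathbb Z^d:|k|<n,\ k_1\ne0\},\qquad y_k=\frac{3k}{n+\tau\cdot k}\quad(k\in K).$$
The points $3k/n$ fill the ball $\{|x|<3\}$ as $n\to\infty$, and $f$ is continuous. We can therefore fix $n$ so that, for all small $\tau$, the $y_k$ lie in this ball and the $f(y_k)$ span $\mathbb C^{\Lambda\times\Lambda}$.

As rational functions of $\tau$, the first coordinates of the $y_k$ have poles on distinct hyperplanes. So each nontrivial integer combination of them and $2\pi$ vanishes only on a null set of $\tau$. Fix a small $\tau$ outside these countably many null sets. By Kronecker's theorem, the vectors $(e_\nu(y_k))_{k\in K}$, $\nu\in\mathbb Z^d$, are dense in the product of unit circles.

**Step 3 – Store the weights.** Every complex number of modulus at most 2 is a sum of two numbers of modulus 1. Hence the vectors $(E(y_k))_{k\in K}$ are dense in $\mathbb C^K$ as $E$ ranges over the functions $\lambda(e_\nu+e_{\nu'})$, with $\lambda>0$ and $\nu,\nu'\in\mathbb Z^d$. Each such $E$ equals $\mathrm{Op}(q_2)w$ for
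$$q_2(x,k)=\frac{\lambda}{\hat w(\nu)}\,\rho(k-\nu)+\frac{\lambda}{\hat w(\nu')}\,\rho(k-\nu').$$

**Step 4 – Read them with spikes.** For $h>0$, put
$$q_3(x,k)=h^{-d}\,k_1\,\rho(k/n)\,\rho\Big(\frac{(n+\tau\cdot k)x-3k}{h}\Big).$$
This vanishes for $k\notin K$. For $k\in K$, it is a bump of fixed nonzero mass that concentrates at $y_k$ as $h\to0$. With $T=E\cdot\mathrm{Op}(q_3)w$, the matrix of (4) is
$$\mathbb E[Tf]=\sum_{k\in K}\hat w(k)\,\mathbb E\big[q_3(\cdot,k)\,e_k\,E\,f\big]\ \xrightarrow{\ h\to0\ }\ \sum_{k\in K}\gamma_k\,E(y_k)\,f(y_k),$$
where the numbers $\gamma_k$ are nonzero and independent of $E$. By Steps 2 and 3, these limits are dense in $\mathbb C^{\Lambda\times\Lambda}$. ∎

### A.3 Proof of Theorem 2

**Restatement of Theorem 2.** Let $s\ge s'\ge0$ and $s_p>d/2$. Let $\mathcal G:\mathcal A_B\to H^{s'}$ have the form (3), with $p_i\in W^{s_p,2}(\mathbb T^d\times\mathbb T^d)$. For every $\varepsilon>0$ there is a KANO with six layers and at most three channels such that
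$$\|\mathcal G-\mathcal G_\theta\|_{H^s\to H^{s'}}\le\varepsilon,\qquad|\theta|\le C(d,D).$$
In particular, $|\theta|=O(\varepsilon^{-d/(2s_p)})$.

*Proof.* **Step 1 – The target is a polynomial.** The first factor of (3) reads finitely many coefficients of $a$. Their real and imaginary parts are bounded real-linear functionals on $H^s$. Let $z=(z_1,\dots,z_J)$ be a basis of the real span of these functionals, so that $z(\mathcal A_B)$ is a bounded neighborhood of $0$ in $\mathbb R^J$.

A linear map does not raise the degree of a polynomial in $z$, and $\varsigma_i$ multiplies it by at most $\deg\varsigma_i$. Hence
$$\mathcal G(a)=\sum_{|\beta|\le D}z(a)^\beta g_\beta\tag{5}$$
for some functions $g_\beta$. By interpolation, the coefficients of a polynomial are finite linear combinations of its values on any nonempty open set. This justifies applying each linear map coefficientwise, and it shows that $g_\beta\in H^{s'}$.

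Trigonometric polynomials are dense in $H^{s'}$, and by Riesz representation, finite combinations of Fourier coefficients are dense in the dual of $H^s$. At a cost of $\varepsilon/3$, we may therefore assume that each $g_\beta$ in (5) is a trigonometric polynomial and that $z_j=\operatorname{Re}\zeta_j$, with $\zeta_j$ a finite linear combination of exact Fourier coefficients.

**Step 2 – One power produces every monomial.** We use the classical Kronecker substitution. Put $\psi_j(x)=\cos((D+1)^{j-1}x_1)$ and $Aa=\sum_j\zeta_j(a)\psi_j$. Then
$$(1+\operatorname{Re}Aa)^D=\sum_{|\beta|\le D}\mu_\beta\,z(a)^\beta\,\psi^\beta,$$
with multinomial coefficients $\mu_\beta>0$. The trigonometric polynomials $\psi^\beta$ have the distinct degrees $\sum_j\beta_j(D+1)^{j-1}$, so they are linearly independent. Some Fourier matrix $A'$ thus sends each $\mu_\beta\psi^\beta$ to $g_\beta$, and (5) becomes
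$$A'\big[(1+\operatorname{Re}Aa)^D\big].\tag{6}$$

**Step 3 – Build the network.** Give $A$ and $A'$ a common order $N$. Since $q_0>0$ on $\Lambda$, we can write $A=A_0\,\mathrm{Op}(q_0)$ for a Fourier matrix $A_0$ of that order. As an element of $H^{s'}$, expression (6) is continuous in the entries of $A_0$ and $A'$, uniformly in $a\in\mathcal A_B$. By Lemma 1, at a further cost of $\varepsilon/3$ we may assume that both have the form (4). The following layers then compute (6) exactly.

- Layer 1 outputs $(u,1)$, where $u=\mathrm{Op}(q_0)a$.
- Layer 2 applies the symbol $w(x)\rho(\xi)$ to the constant channel and outputs $(u,w)$.
- Layer 3 forms the bracket in (4) for $A_0$, and passes $w$ on.
- Layer 4 applies $\mathrm{Op}(q_0)$ followed by $v\mapsto(1+\operatorname{Re}v)^D$, and passes $w$ on.
- Layers 5 and 6 compute (4) for $A'$ in the same way.

Take any resolution $m_*$ that covers the frequency supports of these symbols. All fields used by the activations are bounded uniformly on $\mathcal A_B$, so Section 2.2 gives $|\theta|\le C(d,D)$. This finishes the proof for exact coefficients.

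In the grid convention, keep the formulas and let $m_*\to\infty$. Each layer uses a fixed finite set of coefficients, and its exact inputs form a bounded equicontinuous family on the cube. Riemann sums converge uniformly on such families and are bounded by the sup norm. By induction, each layer's output converges to the exact one, uniformly in $x$ and $a$. The last output lies in the finite-dimensional space spanned by $\{e_\eta\}_{\eta\in\Lambda}$, so it also converges in $H^{s'}$. A large $m_*$ costs at most the remaining $\varepsilon/3$. ∎

### A.4 Proof of Corollary 1

Let $P_n$ be the projection onto the modes $|\xi|_\infty\le n$. It preserves $\mathcal A_B$, and $P_na\to a$ in $H^t$ uniformly on $\mathcal A_B$. This ball is compact in $H^t$, so $\mathcal G$ is uniformly continuous on it, and $\mathcal G\circ P_n\to\mathcal G$ uniformly. The proof of Theorem 2 applies to $\mathcal G\circ P_n$, because it uses the truncation only in the first factor. Its size bound does not depend on $n$. ∎

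The continuity hypothesis holds whenever $s'\le t<s$, $t>d/2$ and $s_p>t+d$. Indeed, $H^t$ is then an algebra. Also $\mathrm{Op}(p)a=\sum_{k,l}\hat p(k,l)\,e_k\,a(\cdot+l)$, so $\mathrm{Op}(p)$ has norm $\lesssim\sum_{k,l}|\hat p(k,l)|(1+|k|)^t$ on $H^t$. This sum is finite by Cauchy–Schwarz.

## B Additional Details on Depth and Resolution

Nothing in Appendix A depends on this appendix.

**Proposition 1 (The adjustments are forced).** *Let $d=\ell=B=1$. There is $p\in W^{3/2,2}(\mathbb T^2)$ such that $\mathcal G=\mathrm{Op}_m(p)$ has the following properties.*

1. *For $s=s'=1$, it maps $\mathcal A_1$ into $H^1$. Yet along a sequence $\varepsilon\to0$, no KANO with $|\theta|\le e^{1/\varepsilon}$ attains error $\varepsilon$ if it has one layer, or if its resolution is at most $e^{1/\varepsilon}$.*
2. *For $s=s'=2$, every KANO has infinite error.*

*Proof.* We count oscillations, in the spirit of Yarotsky (2021, Theorem 5). Let $F_S$ consist of the real parts of the outputs, on input $1$, of KANOs with size and resolution at most $S$. This includes one-layer networks of size at most $S$ at any resolution, since $\mathrm{Op}_m(q)1=q(\cdot,0)$.

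Treat the weights, the knots and the Fourier coefficients read by each layer as free parameters. Then $F_S$ lies in finitely many families defined by arithmetic, inequalities, $\exp$, and $\sin,\cos$ on bounded intervals. Such families are definable in the o-minimal structure $\mathbb R_{\mathrm{an},\exp}$ (van den Dries & Miller, 1994). In a definable family of univariate functions, each member is piecewise $C^1$ with monotone derivative, and the number of pieces is uniformly bounded (van den Dries, 1998, Chapters 3 and 7). Let $V=V(S)\ge1$ be such a bound for $F_S$.

Let $f\in F_S\cap H^1$. Clipping $f'$ at $\pm R$ changes it by at most $|f'|^2/R$ and leaves a function of variation at most $4RV$ on the circle. Taking $R=\sqrt{N/V}$ gives
$$|\widehat{f'}(N)|\le\frac{RV}N+\frac{\mathbb E|f'|^2}R=(1+\mathbb E|f'|^2)\sqrt{V/N}.$$
For $j\ge1$, put $\varepsilon_j=2^{-j-2}$ and $S_j=e^{1/\varepsilon_j}$, and choose strictly increasing integers $N_j\ge V(S_j)\varepsilon_j^{-4}$. Define
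$$g(x)=\sum_{j\ge1}2^{-j}N_j^{-1}\sin(N_jx),\qquad\text{so that}\quad \mathbb E|g'|^2=\tfrac16 .$$
By the trace theorem, restriction to any slice $\xi=\text{const}$ maps $W^{3/2,2}(\mathbb T^2)$ onto $H^1(\mathbb T)$. Choose $p$ with $p(\cdot,0)=g$. Then $\mathcal G$ maps into $H^1$ and $\mathcal G(1)=g$. For $f\in F_{S_j}\cap H^1$,
$$|\widehat{g'}(N_j)-\widehat{f'}(N_j)|\ge2\varepsilon_j-(1+\mathbb E|f'|^2)\,\varepsilon_j^2.\tag{7}$$

If $\|f-g\|_{H^1}\le\varepsilon_j$, then $\mathbb E|f'|^2\le1$. The left side of (7) is then at most $\varepsilon_j$, while the right side is larger. This proves part 1.

Any fixed KANO gives an $f$ that lies in $F_{S_j}$ for all large $j$. If $f-g\in H^2$, the left side of (7) is $O(1/N_j)=O(\varepsilon_j^4)$, again a contradiction. This proves part 2. ∎

**Proposition 2 (Smooth symbols at the original resolution).** *Fix $p_i\in C^\infty(\mathbb T^{2d})$ and $\varsigma_i$ in (3). For all $m\ge1$ and $0<\varepsilon<1$, some one-channel KANO with $\ell$ layers and resolution $m$ attains error $\varepsilon$ with $|\theta|\le C(m/\varepsilon)^C$, where $C$ is independent of $m$ and $\varepsilon$.*

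*Proof.* Fix an integer $r\ge s'$, and let $b$ be the cardinal B-spline of degree $r+3$. With $h=2\pi/n$, put $\chi_n(t)=\sum_{j\in\mathbb Z}e^{ijh}\,b(t/h-j)$. This spline is $2\pi$-periodic. Its derivatives are local averages of difference quotients of $e^{it}$, so it is $O(1/n)$-close to $e^{it}$ in $C^r$. Define
$$\tilde p_i(x,\xi)=\sum_{|k|,|l|\le n}\hat p_i(k,l)\,\chi_n(k\cdot x+l\cdot\xi).$$
Since $\hat p_i$ decays rapidly, $\tilde p_i(\cdot,\xi)$ is $O(1/n)$-close to $p_i(\cdot,\xi)$ in $C^r(\mathbb T^d)$, uniformly in $\xi$.

On the relevant range $|t|\lesssim nm$, the spline $\chi_n$ is a polynomial of degree at most $r+3$ plus a combination of $O(n^2m)$ terms $(t-jh)_+^3(t-jh)^r$. So $\tilde p_i$ is a KAN of size polynomial in $nm$. Each $\varsigma_i$ is exactly a KAN of constant size on bounded sets.

Finally, $C^r$ is an algebra, and
$$\|\mathrm{Op}_m(p)u\|_{C^r}\lesssim m^{d+r}\,\sup_\xi\|p(\cdot,\xi)\|_{C^r}\,\max_\xi|\hat u(\xi)|.$$
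By induction over the $\ell$ layers, all hidden fields are $O(m^C)$ in $C^r$, and replacing each $p_i$ by $\tilde p_i$ changes them by $O(m^C/n)$. Take $n$ to be a large multiple of $m^C/\varepsilon$. ∎
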